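# On Learning Higher-Order Graphical Models over Large Alphabets: A Polynomial-Time Method and a Matching Low-Degree Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study graph recovery for discrete graphical models with $p$ variables, $m$ values per variable, and arbitrary factors of order at most $c$. The order, the degree, the interaction strength and the mean-square strength of the weakest edge are fixed, while $m$ and $p$ grow. A single factor has about $m^c$ parameters. We show that, for every $\gamma>0$, the graph can be recovered in polynomial time from

$$O\big(m^{\,c-\frac{c}{2^c-2}+\gamma}\log p\big)$$

samples. The method is group-sparse logistic regression on denoised contingency tables, followed by a residual test. It needs no incoherence condition.

We then prove a matching lower bound for low-degree statistics. For $c\ge3$ and suitable values of the fixed parameters, no statistic of degree up to a small power of $m$ estimates the presence of an edge from $m^{c-c/(2^c-2)-\gamma}$ samples with non-trivial worst-case squared error. With unlimited computation, $O(m^{c-1}\log p)$ samples suffice. This is evidence of a statistical-computational gap at every order above two. The exponent comes from the lower bound theorem for balanced simplicial complexes, of which we prove a relative version.

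## 1 Introduction

**Structure Learning beyond Pairwise Models.** The graph of a Markov random field records which variables interact directly, and structure learning asks for this graph from independent samples. Jalali, Ravikumar, Vasuki and Sanghavi [12] studied the problem for $m$-ary variables and factors of order $c$. They analyzed node-wise multi-class logistic regression with a group-sparse penalty under an incoherence condition. They set aside the order-$c$ regression as too expensive, and showed that the pairwise regression still works when the higher-order parameters are very small. Their work leaves a basic question open. For general factors, how many samples does a computationally efficient method need, as a function of $m$ and $c$?

**Large alphabets.** Group sparsity enters because each factor is a table of about $m^c$ numbers, of which we only need to know whether it vanishes. When $n\ll m^c$, almost every cell of every $c$-way table is empty and no factor can be estimated. Recovering the graph then means separating direct from indirect dependence without knowing the factors that carry the indirect dependence.

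**Our Results: A polynomial-time method.** Throughout, let

$$\alpha=\frac{c}{2^c-2}.$$

Consider models of fixed order, bounded degree and bounded interaction strength, whose edges have mean-square strength at least a constant. Theorem 1 recovers the graph from $O(m^{c-\alpha+\gamma}\log p)$ samples in $O(p^cm^{2c}\log p)$ operations. It assumes no incoherence, correlation decay or hierarchy, and the higher-order factors need not be small. If one step is replaced by exhaustive search, the same proof needs only $O(m^{c-1}\log p)$ samples.

**Our Results: A matching low-degree bound.** Theorem 2 concerns sums of functions of at most $m^{\gamma/(2c+5)}$ samples each. For $c\ge3$, and for model constants depending on $c$ and $\gamma$, such statistics fail when $n\le m^{c-\alpha-\gamma}$. The resulting exponents of $m$ are as follows.

| order $c$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| parameters in one factor | 2 | 3 | 4 | 5 |
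| polynomial time (matched by Theorem 2 for $c\ge3$) | 1 | 5/2 | 26/7 | 29/6 |
| unlimited time (upper bound) | 1 | 2 | 3 | 4 |

The hard models have a constant number of variables, and their graph is known except for one edge. The obstacle is therefore different from the search over $p^c$ candidate factors. Theorem 2 is unconditional for the statistics it covers. For general polynomial-time algorithms it is evidence of the customary kind [19, 20] and not a proof; the low-degree heuristic has known exceptions [3].

**Existing approaches.** Exhaustive search learns bounded-degree models [2]. Without incoherence, pairwise models can be learned from $\tilde O(m^5)$ samples by multiplicative weights [15], and from $\tilde O(m^4)$ samples by group-constrained logistic regression [23]. Higher orders over general alphabets are treated in [9, 22]. These papers measure edges through individual entries or unnormalized norms, so they allow weaker edges than we do. They estimate whole tables, however, and we know of no published guarantee for general factors of order $c\ge3$ with $n=o(m^c)$. Generic conditional independence tests [4] pay a power of $m$ that grows with the degree. The known barrier for higher-order models is sparse parity with noise [15], which concerns the running time as a function of $p$.

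Our algorithm borrows the energy-increment proof of weak regularity [6, 21], box norms and counting arguments for hypergraphs [5, 8], and power iteration with fresh samples [10]. Our lower bound uses moment-matched priors [17] and adapts a recursion of Schramm and Wein [20] and Rush, Skerman, Wein and Yang [19]. Its combinatorial core is a relative form of the balanced lower bound theorem of Goff, Klee and Novik [7], Klee and Novik [14] and Oba [18]. For $c=3$, the critical fraction $m^{-1/2}$ of observed cells is also the threshold for simple connectivity of random 2-complexes [1].

## 2 Problem Setup and Notation

**MRFs and their Densities.** Let $G=(V,E)$ be a graph on $p\ge c\ge 2$ nodes, with neighborhoods $\mathcal N(r)$. Let $\mathcal C$ be a set of cliques of $G$ of size at most $c$. We observe $n$ independent copies of a vector $X\in[m]^V$ with density

$$P(x)\ \propto\ \exp\Big\{\sum_{C\in\mathcal C}\theta_C(x_C)\Big\}.\tag{1}$$

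All densities, inner products and norms $\|\cdot\|_1,\|\cdot\|_2$ refer to the *uniform probability measure*, and $\operatorname{Avg}$ denotes a uniform average. We write $P_U$ for the density of $X_U$. The operator $\Delta_ug=g-\operatorname{Avg}_{x_u}g$ centers coordinate $u$. Thus $\Delta_r\Delta_t\log P$ collects all interactions, of every order, that involve both $r$ and $t$.

**Cut Norm and Sketches.** Let $|F|=c$. A *cylinder product* on $[m]^F$ is a function $\prod_{u\in F}g_u(x_{F\setminus u})$ with all $|g_u|\le1$. Cylinder products are closed under multiplication. The *cut norm* $\|R\|_\square$ is the maximum of $\langle R,g\rangle$ over cylinder products $g$.

Let $f$ be a density on $[m]^F$ with values in $[\kappa,1/\kappa]$. A *$\delta$-sketch* of $f$ is a function $\hat f$ with values in the same interval such that

$$\|f-\hat f\|_\square\le\delta,\qquad\langle\hat f-f,\hat f\rangle\le\delta.\tag{2}$$

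A sketch may be far from $f$ in $\|\cdot\|_2$.

### 2.1 Higher-order Model Selection

The procedure uses constants $\kappa,\Lambda,\tau,\delta$ chosen in Section 3. Each step uses fresh samples.

**Step 1 (Sketch).** For every $c$-set $F\subseteq V$, compute a $\delta$-sketch $\hat P_F$ of $P_F$.

**Step 2 (Regress).** Fix a node $r$. Let $\Theta=(\vartheta_F)$ consist of one table for each $c$-set $F\ni r$. Put $\Theta(x)=\sum_F\vartheta_F(x_F)$ and $\|\Theta\|_{1,\infty}=\sum_F\|\vartheta_F\|_\infty$. Let $\hat\Theta$ minimize, to within $\delta$, the convex program

$$\min_{\|\Theta\|_{1,\infty}\le\Lambda}\ \frac1n\sum_{i=1}^n\log\operatorname{Avg}_a e^{\Theta(a,\,x^{(i)}_{\setminus r})}-\sum_{F\ni r}\langle\vartheta_F,\hat P_F\rangle.\tag{3}$$

With empirical tables in place of sketches, this is the order-$c$ logistic loss of [12].

**Step 3 (Test).** Write $\|g\|_{rt}^2=\mathbb E\operatorname{Avg}_{x_r,x_t}g(x_r,x_t,X_{\setminus\{r,t\}})^2$. Estimate, to within $\tau/2$,

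$$a_F=\|P_F-\hat P_F\|_2^2,\qquad b_{rt}=\|\Delta_r\Delta_t\hat\Theta\|_{rt}^2.$$

Declare $t$ a neighbor of $r$ if the estimate of $b_{rt}$, or of some $a_F$ with $F\supseteq\{r,t\}$, is at least $\tau$.

### 2.2 Notation

The letter $K$ denotes constants that may change from line to line. They never depend on $m$, $p$, $n$ or the failure probability. Since $(2^j-1)/j$ is increasing and $\alpha(2^{c-1}-1)=c/2\le c-1$, we have

$$\alpha\cdot\min(2^j-1,\ 2^c-2)\le j\qquad(0\le j\le c).\tag{4}$$

In particular $\alpha\le1$.

## 3 Learning in Polynomial Time

### 3.1 Assumptions

Let $\mathcal M(c,d,\lambda,\varepsilon)$ be the class of models (1) satisfying the following conditions.

**(A1) Sparsity:** every node has degree at most $d$.

**(A2) Boundedness:** $\sum_{C\ni r}\|\theta_C\|_\infty\le\lambda$ for every node $r$.

**(A3) Edge strength:** $\|\Delta_r\Delta_t\log P\|_2\ge\varepsilon$ for every edge $\{r,t\}$.

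By (A2), the density of $X_U$, conditionally on any set of other variables, satisfies

$$e^{-2\lambda|U|}\le P(x_U\mid\cdot\,)\le e^{2\lambda|U|}.\tag{5}$$

We set

$$\kappa=e^{-2\lambda c},\qquad\Lambda=\lambda+4\lambda c\,d^{c-1},\qquad\tau=\frac{\varepsilon^2}{16}\min\{\kappa^2d^{2-2c},\,e^{-2\lambda d}\}.$$

In this section $o(1)$ denotes a quantity that tends to zero with $\delta$, uniformly in $m$, $p$ and the model. At the end, $\delta$ is fixed as a small enough constant.

### 3.2 Main Theorem

**Theorem 1.** *Fix $c\ge2$, $d\ge1$, $\lambda,\varepsilon>0$ and $\gamma\in(0,1)$. There is a constant $K$, depending only on these, such that the following holds for all $m\ge2$, $p\ge c$, $\beta\in(0,\frac12)$ and $P\in\mathcal M(c,d,\lambda,\varepsilon)$.*

*(a) From $Km^{c-\alpha+\gamma}\log(p/\beta)$ samples, the procedure returns $E$ with probability at least $1-\beta$. It uses $O(p^cm^{2c}\log(p/\beta))$ arithmetic operations.*

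*(b) With no limit on the time spent in Step 1, $Km^{c-1}\log(p/\beta)$ samples suffice.*

The proof uses three lemmas. The first carries out Step 1.

**Lemma 1 (Sketching).** *Let $\delta\in(0,1)$, and let $f$ be a density on $[m]^c$ with values in $[\kappa,1/\kappa]$. With probability $1-\beta$, a $\delta$-sketch of $f$ can be found*

*(a) from $Km^{c-\alpha+\gamma}\log(1/\beta)$ samples in $Km^{2c}\log(1/\beta)$ operations;*

*(b) from $K(m^{c-1}+\log(1/\beta))$ samples in unlimited time.*

*Proof. Part (a).* We start from $\hat f=1$ and improve it in rounds, keeping its values in $[\kappa,1/\kappa]$. Let $R=f-\hat f$ be the current residual.

*A direction of improvement.* For $x,x'\in[m]^c$ and $\omega\subseteq[c]$, let $x^\omega$ agree with $x'$ on $\omega$ and with $x$ elsewhere. Let $\Omega_0$ be the family of the $2^c-2$ non-empty proper subsets of $[c]$. Define the symmetric operator

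$$(Og)(x)=\operatorname{Avg}_{x'}\ g(x')\prod_{\omega\in\Omega_0}R(x^\omega).$$

The box-norm inequality [8], which is $c$ applications of Cauchy–Schwarz, states that

$$\|R\|_\square^{2^c}\le\operatorname{Avg}_{x,x'}\prod_{\omega\subseteq[c]}R(x^\omega)=\langle R,OR\rangle.$$

Fix an even integer $k\ge1/\gamma$, and put $4\delta'=(\kappa^2\delta^{2^c})^k$. Jensen's inequality in the eigenbasis of $O$ gives $\langle R,O^kR\rangle\ge\langle R,OR\rangle^k/\|R\|_2^{2k-2}$. Hence

$$\|R\|_\square>\delta\quad\Longrightarrow\quad\langle R,O^kR\rangle\ge4\delta'.\tag{6}$$

Also $\|O^kR\|_\infty\le M:=\kappa^{-k2^c}$.

*Estimating the direction.* A *batch* consists of $qm^c=\lceil Am^{c-\alpha+\gamma}\rceil$ samples, where $A\ge1$ is a large constant. Until $A$ is chosen, $K$ does not depend on it. The empirical density of a batch, minus $\hat f$, equals $R+\xi$, where $\xi$ has mean zero and

$$\mathbb E\Big(\sum_y\varphi(y)\xi(y)\Big)^2\le\frac1{\kappa q}\sum_y\varphi(y)^2\quad\text{for all }\varphi.\tag{7}$$

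Covariance matrices tensorize over independent batches. So a multilinear form in $j$ independent copies of $\xi$ has second moment at most $(\kappa q)^{-j}$ times the sum of its squared coefficients.

Define $O+\Xi$ like $O$, but with an independent copy $R+\xi_\omega$ in each factor. Then $\Xi=\sum\Xi_\Omega$ over non-empty $\Omega\subseteq\Omega_0$, where $\Xi_\Omega$ has $\xi_\omega$ in the factors $\omega\in\Omega$ and $R$ in the others. Let $S=\bigcup_{\omega\in\Omega}\omega$. By (4), $\alpha|\Omega|\le|S|$, and therefore

$$q^{-|\Omega|}m^{-|S|}\le A^{-1}m^{-\gamma}.$$

Fix $g$ and $x$. The value $(\Xi_\Omega g)(x)$ is a multilinear form whose distinct monomials are indexed by $x'_S$. Its squared coefficients sum to at most $Km^{-|S|}\|g\|_2^2$.

Now take a bounded function $h$. The monomials of $\langle h,\Xi_\Omega g\rangle$ are indexed by $x'_S$ together with at least one coordinate of $x$. Its squared coefficients thus sum to at most $Km^{-|S|-1}\|h\|_\infty^2\|g\|_2^2$. Since the kernel of $O$ is bounded, we obtain

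$$\mathbb E\|\Xi g\|_2^2\le\frac{K\|g\|_2^2}{Am^\gamma},\qquad\mathbb E\|O\Xi g\|_2^2\le\frac{K\|g\|_2^2}{Am}.$$

From (7) we also have $\mathbb E\|\xi\|_2^2\le Km/A$ and $\mathbb E\|O\xi\|_2^2\le K/A$.

Using independent batches throughout, compute

$$g=(O+\Xi_k)\cdots(O+\Xi_1)(R+\xi).$$

Expand the product. By successive conditioning, every term other than $O^kR$ has mean squared norm at most $K/A$:

- A term ending in $R$ contains some $\Xi_i$, which supplies the factor $1/A$.
- The term $\Xi_k\cdots\Xi_1\xi$ contributes at most $Km^{1-\gamma k}/A$.
- Any other term ending in $\xi$ contains $O\xi$ or some $O\Xi_i$. In the second case the factor $1/m$ cancels the size of $\xi$.

Thus $\mathbb E\|g-O^kR\|_2^2\le K/A$, and clipping $g$ to $[-M,M]$ can only reduce this error. Take $A$ large. By (6) and Markov's inequality, if $\|R\|_\square>\delta$ then the clipped function satisfies $\langle R,g\rangle\ge3\delta'$ with probability at least $1/2$.

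*The rounds.* In each round, the candidates are $-\hat f$ and $K\log(1/\beta)$ independent clipped copies of $g$. If either condition in (2) fails, then with high probability some candidate has inner product at least $3\delta'$ with $R$. Estimate all these inner products to within $\delta'$ on fresh samples, using Hoeffding's inequality. If every estimate is below $2\delta'$, stop; then $\hat f$ is a sketch.

Otherwise take a candidate $g$ whose estimate is at least $2\delta'$. Replace $\hat f$ by $\hat f+\delta'g/M^2$, clipped to $[\kappa,1/\kappa]$. This lowers $\|R\|_2^2$ by at least $(\delta'/M)^2$. So there are at most $K$ rounds, and a union bound covers them all. Each application of an operator costs $Km^{2c}$ operations.

*Part (b).* The cut norm is attained at one of at most $2^{cm^{c-1}}$ sign-valued cylinder products. By Hoeffding's inequality, the empirical density is within $\delta/2$ of $f$ in cut norm. Consider the functions with values in $[\kappa,1/\kappa]$ that lie within $\delta/2$ of the empirical density in cut norm. They form a convex set containing $f$. Its element $\hat f$ of least $\|\cdot\|_2$ satisfies $\langle\hat f-f,\hat f\rangle\le0$, and so is a sketch. □

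The next lemma shows that the sketches are nearly the exact marginals of a different model, in which $r$ has no new neighbors.

Put $W_C=e^{\theta_C}$, with $W_F=1$ for $F\notin\mathcal C$. For a $c$-set $F$, let $\Phi_F=P_F/W_F$. Fix $r$, and for sets $C\ni r$ define

$$W'_C=\begin{cases}\hat P_C/\Phi_C&\text{if }C\in\mathcal C\text{ and }|C|=c,\\ W_C&\text{otherwise.}\end{cases}$$

Let $\Theta'=\sum_{C\ni r}\log W'_C$. Let $Q$ be the law under which $X_{\setminus r}$ is distributed as under $P$, and $X_r$ has conditional density proportional to $e^{\Theta'}$.

**Lemma 2 (Surrogate Model).** *Suppose every $\hat P_F$ is a $\delta$-sketch. Then:*

*(a) $\|P_F-\hat P_F\|_2=o(1)$ for every $c$-set $F\notin\mathcal C$;*

*(b) $\Theta'$ is feasible for (3), and $\|Q_F-\hat P_F\|_1=o(1)$ for every $c$-set $F\ni r$.*

*Proof.* Conditioning on the variables outside $F$ gives

$$\Phi_F(x_F)=\mathbb E\left[\frac{\prod_{C\ne F,\ C\cap F\ne\emptyset}W_C(x_{C\cap F},X_{C\setminus F})}{Z_F(X_{\setminus F})}\right],$$

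where the normalizer $Z_F$ lies in $[e^{-\lambda c},e^{\lambda c}]$. Each clique $C\neq F$ omits a node of $F$. By (A2), $\kappa\Phi_F$ is therefore a convex combination of cylinder products, and $\kappa\le\Phi_F\le1/\kappa$.

*Part (a).* Here $P_F=\Phi_F$, so by (2),

$$\|P_F-\hat P_F\|_2^2=\langle P_F-\hat P_F,\Phi_F\rangle+\langle\hat P_F-P_F,\hat P_F\rangle\le\delta/\kappa+\delta.$$

*Part (b).* At most $d^{c-1}$ factors are modified, and each satisfies $|\log W'_C|\le4\lambda c$. Assigning each smaller clique to a $c$-set that contains it shows that $\Theta'$ is feasible.

For a modified factor, $W'_C-W_C=(\hat P_C-P_C)/\Phi_C$. Expand $1/\Phi_C=\kappa\sum_{j\ge0}(1-\kappa\Phi_C)^j$. The $j$th power is a linear combination of cylinder products of total absolute weight at most $2^j$, and it is pointwise at most $(1-\kappa^2)^j$. Splitting the series at an index $J$ with $2^J\approx\delta^{-1/2}$ gives

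$$\|W'_C-W_C\|_\square\le2^J\delta+\kappa^{-2}(1-\kappa^2)^J=o(1).\tag{8}$$

Let $U=F\cup\mathcal N(r)$, and let all products below range over $C\ni r$. Put $Z=\operatorname{Avg}_{x_r}\prod W_C$ and $Z'=\operatorname{Avg}_{x_r}\prod W'_C$, and let $\nu=P_{U\setminus r}/Z$. These functions do not depend on $x_r$ and lie between positive constants. We have

$$P_U=\nu\prod W_C,\qquad Q_U=\nu\,\frac Z{Z'}\prod W'_C.$$

We claim that, for all functions $g$ with $|g|\le1$,

$$\operatorname{Avg}\ g(x_{U\setminus r})\Big(\prod W'_C-\prod W_C\Big)=o(1),$$

$$\operatorname{Avg}\ g(x_F)\,\nu\,\Big(\prod_{C\ne F}W'_C-\prod_{C\ne F}W_C\Big)=o(1).$$

To see this, exchange one factor at a time. When exchanging the factor on a $c$-set $C$, fix all coordinates outside $C$. Every other function in the product is bounded and omits some coordinate of $C$, so (8) applies.

The first claim gives $\|Z'-Z\|_1=o(1)$. Since $\Phi_F=\operatorname{Avg}_{x_{U\setminus F}}\nu\prod_{C\ne F}W_C$, the second then gives $\|Q_F-W'_F\Phi_F\|_1=o(1)$. Finally, $W'_F\Phi_F$ equals $\hat P_F$ if $F\in\mathcal C$. Otherwise it equals $P_F$, and part (a) applies. □

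**Lemma 3 (Log-partition Term).** *With probability $1-\beta$, for every $r$ and every feasible $\Theta$, the first term of (3) is within $K\sqrt{(m^{c-1}+\log(p/\beta))/n}$ of its mean.*

*Proof.* Fix $r$, and symmetrize with independent random signs $s_i$. The contraction inequality [16] removes a Lipschitz function from a Rademacher average at the cost of twice its Lipschitz constant. Use it to remove the logarithm, move $\operatorname{Avg}_a$ outside the supremum, and use it again to remove the exponential. The expected supremum is then at most

$$K\Lambda\ \mathbb E\max_{F\ni r}\ \frac1n\sum_{y\in[m]^{F\setminus r}}\Big|\sum_{i:\ x^{(i)}_{F\setminus r}=y}s_i\Big|.$$

For each $F$, the quantity being maximized has mean at most $\sqrt{m^{c-1}/n}$, and it changes by at most $2/n$ when one sign changes. The maximum therefore adds at most $K\sqrt{\log p/n}$. The summands in (3) are bounded by $\Lambda$, so McDiarmid's inequality and a union bound over $r$ finish the proof. □

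*Proof of Theorem 1.* **Samples.** Step 1 is Lemma 1 with a union bound over the $c$-sets. In Step 2, $Km^{c-1}\log(p/\beta)$ samples make the error in Lemma 3 at most $\delta$. In Step 3, $b_{rt}$ is the mean of a bounded function, so $K\log(p/\beta)$ samples suffice.

To estimate $a_F$, take the inner product of the empirical residuals from two independent sets of $n'$ samples. This is unbiased, and by (7) its variance is at most $K/n'+Km^c/n'^2$. It suffices to take $n'=Km^{c/2}$ and the median of $K\log(p/\beta)$ repetitions. Since $c/2\le c-1\le c-\alpha$, the totals are as stated. From now on we assume that all these estimates succeed.

**The regression finds the surrogate.** By Lemmas 2(b) and 3, the objective in (3) is uniformly within $o(1)$ of

$$\ell(\Theta)=\mathbb E\log\operatorname{Avg}_ae^{\Theta(a,X_{\setminus r})}-\sum_{F\ni r}\langle\vartheta_F,Q_F\rangle.$$

This is the expected conditional log-loss under $Q$, so its gradient vanishes at $\Theta'$. Its second derivative is an expected conditional variance, and on the feasible set the conditional densities are at least $e^{-2\Lambda}$. Hence

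$$\tfrac12e^{-2\Lambda}\ \mathbb E\operatorname{Avg}_{x_r}\big(\Delta_r(\hat\Theta-\Theta')\big)^2\le\ell(\hat\Theta)-\ell(\Theta')=o(1).$$

By (5), replacing $X_t$ by a uniform variable costs a factor of at most $e^{2\lambda}$. The operator $\Delta_t$ is a contraction for $\|\cdot\|_{rt}$. Therefore

$$b_{rt}=\|\Delta_r\Delta_t\Theta'\|_{rt}^2+o(1).\tag{9}$$

**False edges are excluded.** Let $t\notin\mathcal N(r)$. Then $\Theta'$ does not depend on $x_t$, so $b_{rt}=o(1)$. No $c$-set $F\supseteq\{r,t\}$ is a clique, so $a_F=o(1)$ by Lemma 2(a). For small $\delta$, all the estimates are below $\tau$.

**True edges are included.** Let $t\in\mathcal N(r)$. If $a_F\ge2\tau$ for some $F\supseteq\{r,t\}$, the edge is declared. Otherwise each modified factor containing $t$ satisfies

$$\|\log W'_C-\theta_C\|_2=\|\log\hat P_C-\log P_C\|_2\le\sqrt{2\tau}/\kappa.$$

By (A3), $\|\Delta_r\Delta_t\Theta'\|_2\ge\varepsilon-d^{c-1}\sqrt{2\tau}/\kappa\ge\varepsilon/2$. The function $\Theta'$ involves only $r$ and its neighbors. So (5) and (9) give $b_{rt}\ge e^{-2\lambda d}\varepsilon^2/4-o(1)\ge2\tau$, and the edge is declared.

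**Running time.** The objective in (3) has second derivative at most $4\Lambda^2$ along any feasible segment parameterized by $[0,1]$. The Frank–Wolfe method therefore reaches accuracy $\delta$ in $O(\Lambda^2/\delta)$ iterations [11]. An iteration finds the group whose gradient has the largest $\ell_1$ norm and takes its signs, at cost $Kp^{c-1}(nm+m^c)$. Summed over $r$, this is within the stated bound, as are Steps 1 and 3. □

## 4 A Lower Bound for Low-Degree Statistics

### 4.1 Assumptions

We keep (A1)–(A3), take $c\ge3$, and restrict the estimator.

**(B) Degree at most $D$:** the statistic $T(X^{(1)},\dots,X^{(n)})$ is a sum of functions, each depending on at most $D$ of the samples.

These functions are arbitrary, and there may be any number of them. The class contains every polynomial of degree $D$ in the cell counts of the full $p$-way table.

### 4.2 Main Theorem

**Theorem 2.** *Fix $c\ge3$ and $\gamma\in(0,1)$. There are constants $p_0,d,\lambda,\varepsilon$, depending only on $c$ and $\gamma$, such that the following holds as $m\to\infty$ through multiples of 4. Let $p\ge p_0$, let $r,t$ be two nodes, and let $n\le m^{c-\alpha-\gamma}$. Then every statistic $T$ of degree at most $m^{\gamma/(2c+5)}$ satisfies*

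$$\sup_{P\in\mathcal M(c,d,\lambda,\varepsilon)}\mathbb E_P\big(T-\mathbf 1[\{r,t\}\in E]\big)^2\ \ge\ \tfrac14-o(1).$$

The constant statistic $T=1/2$ has risk $1/4$.

In the hard models, the factors are the facets of a triangulated sphere with poles $r$ and $t$. Hidden signs make the sphere transmit a correlation between the poles, which can be confused with an edge. We first prove the combinatorial inequality that limits how samples can expose these signs.

**Chains and Ears.** Take a vertex set colored with $c$ colors. A *facet* is a set with one vertex of each color, and a *ridge* is a facet with one vertex removed. A *chain* is a finite set of facets; chains are added modulo 2. The boundary $\partial A$ is the set of ridges lying in an odd number of facets of $A$.

Let $B$ be a set of vertices. We say that $A$ has *boundary in $B$* if every ridge of $\partial A$ is a subset of $B$. A minimal non-empty chain with boundary in $B$ is a *circuit* if $\partial A=\emptyset$, and a *$B$-ear* otherwise. By removing minimal subchains one at a time, every chain with boundary in $B$ is a disjoint union of circuits and $B$-ears. Vertices outside $B$ are called *inner*.

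**Lemma 4 (Ear Inequality).** *Let $c\ge2$ and $\mu_c=(2^c-2)/c$. A $B$-ear $A$ with $v$ inner vertices has $|A|\ge1+\mu_cv$.*

The proof combines the classical count over vertex links (see [13]) with the reduction to three colors from [7]. It does not use rigidity theory.

*Proof.* For $c=2$, an ear is a path between two vertices of $B$ through inner vertices, so $|A|=v+1$.

Whenever the lemma holds for $c$ colors, a circuit $Z$ on $w$ vertices satisfies

$$|Z|\ge2+\mu_c(w-c).\tag{10}$$

Indeed, take $F\in Z$. The number of ridges of $\partial A'$ that miss a given color has the parity of $|A'|$. So any chain $A'$ with boundary in $F$ has boundary $\emptyset$ or $\partial F$. Hence $Z\setminus\{F\}$ is an $F$-ear, which gives (10).

Now let $c\ge3$ and argue by induction. Let $e$ be the number of edges of $A$ with at least one inner endpoint.

*Splitting vertices.* The link $A_u=\{F\setminus u:u\in F\in A\}$ is a chain on $c-1$ colors with boundary in $B$. Its boundary is empty if $u$ is inner. Suppose $A_u$ contains a circuit $Z$, and either $u\in B$ or $Z\ne A_u$. In the facets corresponding to $Z$, replace $u$ by a new inner vertex.

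This preserves $|A|$ and $\partial A$, and raises $v$ by one. The result is still an ear, because a smaller chain with boundary in $B$ would map back to one in $A$. Since $v\le c|A|$, the process ends with a *split* ear. In a split ear, the link of each inner vertex is a circuit, and the link of each other vertex is a non-empty disjoint union of $B$-ears. It suffices to prove the lemma for split ears.

*Counting over links.* In a split ear, (10) gives $|A_u|\ge2+\mu_{c-1}(\deg u-c+1)$ for inner $u$. For a vertex $u\in B$ of $A$, induction gives $|A_u|\ge1+\mu_{c-1}\cdot\#\{\text{inner neighbors of }u\}$. There are at least $c$ vertices of the second kind, since a non-empty boundary has at least two ridges. Summing over $u$,

$$c|A|\ \ge\ c+2v+\mu_{c-1}\big(2e-(c-1)v\big).\tag{11}$$

*Three colors.* For any ear, split or not, consider the boundary maps over $\mathbb F_2$ from triangles to edges to vertices, discarding faces contained in $B$. Their composition is zero. By minimality, the first has rank $|A|-1$. The second has rank $v$, because the graph of $A$ is connected (again by minimality) and meets $B$. Thus

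$$e\ge|A|-1+v.\tag{12}$$

For a split ear, (11) reads $3|A|\ge3+2e$. With (12) this gives $|A|\ge1+2v$, which is the lemma for $c=3$. Substituting back into (12), every three-colored ear satisfies

$$e\ge3v.\tag{13}$$

*More colors.* Let $c\ge4$, and let $S$ be a set of three colors. Let $Y$ be the set of $S$-colored triangles of $A$, and let $e_S,v_S$ be the parts of $e,v$ colored within $S$. We claim that $e_S\ge3v_S$.

Start from $B'=B$. While $Y$ contains a $B'$-ear with a vertex outside $B'$, add the vertices of that ear to $B'$. By (13), each step brings at least three edges inside $B'$ for each added vertex. So it is enough to show that $B'$ ends up containing every vertex of $Y$.

When the process stops, any set of triangles of $Y$ that has boundary in $B'$, and has no triangle inside $B'$, has empty boundary. Let $A'$ consist of the facets of $A$ whose $S$-colored triangle is not inside $B'$. We check that $\partial A'=\emptyset$.

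- Suppose a ridge misses a color outside $S$, so that it contains an $S$-colored triangle. If the triangle is inside $B'$, the ridge lies in no facet of $A'$. Otherwise it lies in the same facets of $A'$ as of $A$, and their number is even.
- Suppose a ridge misses a color in $S$. Let $H$ be its part colored outside $S$. The triangles that complete $H$ to a facet of $A$ have boundary in $B$. After deleting those inside $B'$, the rest have boundary in $B'$, and hence empty boundary. So the ridge is not in $\partial A'$.

Since $A$ is minimal and $\partial A\ne\emptyset$, we get $A'=\emptyset$. This proves the claim.

Summing over $S$ gives $(c-2)e\ge3\binom{c-1}2v$, that is, $2e\ge3(c-1)v$. Now (11) yields $c|A|\ge c+2v+2(2^{c-1}-2)v=c+(2^c-2)v$. □

**The Sphere.** Fix an integer $L\ge2c^2/\gamma$. The node set $V$ consists of $r$ and $t$, both of color $c$, and of *levels* $H_0,\dots,H_L$. Each level has one node of each color $1,\dots,c-1$. Put $p_0=|V|$.

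Let $\Gamma_l$ consist of the $2^{c-1}$ subsets of $H_{l-1}\cup H_l$ with one node of each of these colors. This is the boundary of a cross-polytope. The sum $\Gamma=\Gamma_1+\dots+\Gamma_L$ modulo 2 is their connected sum, a $(c-2)$-sphere that uses every node of every level. Define

$$\Sigma=\{H\cup r,\ H\cup t:\ H\in\Gamma\},\qquad N=|\Sigma|,$$

and define $\Sigma_l$ from $\Gamma_l$ in the same way. Then $\Sigma$ is a $(c-1)$-sphere, hence a circuit, and each of its ridges lies in exactly two facets. No facet contains both $r$ and $t$.

**Hidden Signs.** Let $m$ be even, and fix a function $b:[m]\to\{\pm1\}$ of mean zero. Put $\sigma(x)=b(x_r)b(x_t)$. Draw independent uniform signs $f(R,x_R)$, one for each ridge $R$ of $\Sigma$ and each $x_R\in[m]^R$. For $F\in\Sigma$, let

$$y_F(x)=\prod_{R\subset F}f(R,x_R),$$

multiplied by $b(x_r)$ if $F=H_0\cup r$ and by $b(x_t)$ if $F=H_0\cup t$. Then $\prod_Fy_F=\sigma$. For $\rho\in(0,1)$, put

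$$w_\rho(x)=\frac{\prod_{F\in\Sigma}(1+\rho\,y_F(x))}{1+\sigma(x)\rho^N}.$$

Since $\Sigma$ is a circuit, $\mathbb E_fw_\rho(x)=1$.

**Tuples of Samples.** Let $(x^i)_{i\in I}$ be points of $[m]^V$. Each defines a color-preserving embedding $\iota_i(u)=(u,x^i_u)$ of $V$ into $V\times[m]$. The *overlap*

$$\operatorname{ov}(I)=|I|\,p_0-\Big|\bigcup_{i\in I}\iota_i(V)\Big|$$

counts the entries that repeat an earlier value at the same node.

Let $\mathcal E(I)$ be the span over $\mathbb F_2$ of the boundaries $\partial\iota_i(F)$, for $i\in I$ and $F\in\Sigma$. Call $I$ *separable* if it splits into non-empty parts with $\mathcal E(I_1)\cap\mathcal E(I_2)=\{0\}$. Up to a fixed sign, $y_F(x^i)$ is the character of $f$ indexed by $\partial\iota_i(F)$. So in such a split, the variables $y_F(x^i)$ of one part are independent of those of the other.

**Lemma 5 (Overlap).** *If a non-empty tuple $I$ is not separable, then $\operatorname{ov}(I)\ge(c-\alpha)(|I|-1)$.*

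*Proof.* Write $v(A)$ for the number of vertices of a chain $A$. We first show that every $A\subseteq\Sigma$ has the same boundary as a chain $\tilde A$ on $V$ such that

$$\alpha(|A'|-1)\le v(A')-c\quad\text{for all non-empty }A'\subseteq\tilde A.\tag{14}$$

The *level* of a facet in $\bigcup_l\Sigma_l$ is the highest level of its nodes. The cycle $\Sigma_l$ consists of all $2^c-2$ facets of level $l$ and two facets of level $l-1$. For $l=L,\dots,1$ in turn, add $\Sigma_l$ to $A$ if necessary, so that at most $2^{c-1}-1$ facets of level $l$ remain. This defines $\tilde A$.

Let $A'\subseteq\tilde A$ be non-empty. Its facets of lowest level form a proper subset of one cross-polytope $\Sigma_l$. If they span $c+j$ vertices, there are at most $\min(2^j,2^c-1)$ of them, so they satisfy (14) by (4).

At each higher level, suppose $A'$ has $a$ facets, which use $j$ nodes of that level. These nodes do not occur in facets of lower level, so it suffices to show $\alpha a\le j$.

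- If $j=c-1$, then $\alpha a\le\alpha(2^{c-1}-1)=c/2\le j$.
- If $j\le c-2$, then $a\le2(2^j-1)$. By monotonicity of $(2^j-1)/j$, it is enough that $2\alpha(2^{c-2}-1)\le c-2$. This is an equality for $c=3$, and for $c\ge4$ the left side is below $c/2$.

This proves (14).

Now grow a set $I_0\subseteq I$, starting from one index. Suppose $I_0\ne I$, and let $B=\bigcup_{i\in I_0}\iota_i(V)$. Since $I$ is not separable, some chain $\sum_{i\notin I_0}\iota_i(\tilde A_i)$ has non-empty boundary in $B$. It therefore contains a $B$-ear $A$.

Assign each facet of $A$ to one index $i$ whose chain contains it. This writes $A$ as a disjoint union of chains $\iota_i(A'_i)$, with $\emptyset\ne A'_i\subseteq\tilde A_i$ and $i$ ranging over a non-empty set $I_1$ disjoint from $I_0$. By Lemma 4, $A$ has at most $\alpha|A|$ vertices outside $B$. Hence adding $I_1$ to $I_0$ adds at most $\alpha|A|+\sum_{i\in I_1}(p_0-v(A'_i))$ vertices to $B$. By (14), the overlap grows by at least

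$$\sum_{i\in I_1}\big(v(A'_i)-\alpha|A'_i|\big)\ge(c-\alpha)|I_1|.$$

Repeat until $I_0=I$. □

For a tuple $I$, let $\phi_I(\rho)=\mathbb E_f\prod_{i\in I}w_\rho(x^i)$. Call the tuple *small* if $|I|\le L$ and $\operatorname{ov}(I)<L$. Let $\psi(\rho)=\operatorname{artanh}(\rho^N)$, which is the coupling that one copy of the sphere transmits between the poles.

**Lemma 6 (Moment Matching).** *There are $J$ and $\rho^0,\rho^1\in(0,1)^J$, independent of $m$, such that*

$$\prod_{a=1}^J\phi_I(\rho^0_a)=\prod_{a=1}^J\phi_I(\rho^1_a)\ \text{ for all small }I,\qquad\eta:=\sum_{a=1}^J\big(\psi(\rho^0_a)-\psi(\rho^1_a)\big)\ne0.$$

*Proof.* The function $\phi_I$ depends only on which entries of the tuple coincide and on their $b$-values. So small tuples give finitely many functions over all $m$. We show that each $\log\phi_I$ is bounded on $(0,1)$.

First, $w_\rho\le2^N$. This is clear when $\sigma=1$. When $\sigma=-1$, some $y_F$ equals $-1$, and the factor $1-\rho$ is at most the denominator.

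For the lower bound, we exhibit one good choice of signs. Since $\operatorname{ov}(I)<L$, some node of $\Gamma$ takes distinct values in all the $x^i$. Let $H^*\in\Gamma$ contain this node. Join $H_0$ to $H^*$ by a simple path of adjacent facets of $\Gamma$. For each $(c-2)$-set $S$ crossed by this path, set

$$f(S\cup r,\cdot)=b(x_r),\qquad f(S\cup t,\cdot)=b(x_t).$$

Set $f(H^*,x^i_{H^*})=b(x^i_t)$, which is possible because the $x^i_{H^*}$ are distinct. Set all other signs to 1.

Then $y_{H^*\cup r}(x^i)=\sigma(x^i)$, and every other $y_F(x^i)$ equals 1. So $w_\rho(x^i)\ge1/N$ for all $i$ and $\rho$. The tuple involves at most $cNL$ signs, and therefore $\phi_I\ge2^{-cNL}N^{-L}$.

Choose a basis $1,u_1,\dots,u_{J-1}$ for the span of the constants and these functions $\log\phi_I$. The function $u_J=\psi$ is unbounded, so it lies outside this span. Hence the derivatives $u'_1,\dots,u'_J$ are linearly independent, and the matrix $(u'_j(\rho^0_a))_{j,a}$ is invertible for some $\rho^0\in(0,1)^J$. By the inverse function theorem, the map $\rho\mapsto(\sum_au_j(\rho_a))_{j\le J}$ is open near $\rho^0$. Choose $\rho^1$ so that only the last coordinate of the image changes. □

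*Proof of Theorem 2.* **Two priors.** Let $g(\sigma)$ be proportional to $\prod_a(1+\sigma(\rho_a^0)^N)$, normalized so that $g(1)+g(-1)=2$. Using $J$ independent families of hidden signs, define for $j=0,1$

$$W_j(x)=g(\sigma(x))\prod_{a=1}^Jw_{\rho^j_a}(x),\qquad Z_j=\operatorname{Avg}W_j,\qquad P^j=W_j/Z_j.$$

The density $P^0$ is a product of factors on the facets of $\Sigma$. The density $P^1$ is such a product times $e^{\eta\sigma(x)}$, which is a factor on $\{r,t\}$. All factors lie between positive constants. In particular $W_j\le K_0$ and $P^j\ge\kappa_0$ for some constants $K_0,\kappa_0>0$.

To secure (A3) for every choice of signs, attach an extra bit $z_u\in\{\pm1\}$ to each node. Multiply the density by $\exp\sum z_uz_v$, where the sum is over the edges of $\Sigma$. Each such edge now has strength at least 1. The pair $\{r,t\}$ is a non-edge for $j=0$ and has strength $|\eta|$ for $j=1$. Add isolated uniform nodes if $p>p_0$.

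These models have alphabet size $2m$ and belong to one class $\mathcal M(c,d,\lambda,\varepsilon)$. The added variables are independent of the rest and have a fixed law. Averaging $T$ over them raises neither its degree nor its risk, so we may ignore them.

We may take $n=\lfloor(2m)^{c-\alpha-\gamma}\rfloor$ and $D=\lfloor(2m)^{\gamma/(2c+5)}\rfloor$. We have $\mathbb EZ_j=1$. Each of the $O(m^{c-1})$ signs changes $Z_j$ by $O(m^{1-c})$. As $D=o(m)$, McDiarmid's inequality gives

$$\mathbb E\max(1,Z_0)^D=1+o(1).\tag{15}$$

**Comparing moments.** For a tuple $I$, let $M_j(I)=\mathbb E\prod_{i\in I}W_j(x^i)$. Following [19, 20], define $\chi$ recursively by

$$M_1(I)=\sum_{I'\subseteq I}\chi(I')\,M_0(I\setminus I').\tag{16}$$

Then $\chi(\emptyset)=1$, and $\chi$ has three properties.

1. If $|I|=k\ge1$, then $|\chi(I)|\le(2kK_0)^k$. This follows by induction from $1+\sum_{i<k}\binom ki(2k-2)^i\le(2k)^k$.
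2. If $I$ separates into $I_1$ and $I_2$, then $\chi(I)=\chi(I_1)\chi(I_2)$. Indeed, $M_0$ and $M_1$ factor on all subsets of $I$, so the product solves (16).
3. If $I$ is small and non-empty, then $\chi(I)=0$. Indeed, $M_0=M_1$ on all its subsets by Lemma 6.

Suppose $\chi(I)\ne0$, and split $I$ repeatedly into non-separable parts. By Lemma 5, a part with overlap below $L$ would be small, which properties 2 and 3 rule out. So each part $I'$ satisfies both $\operatorname{ov}(I')\ge L$ and $\operatorname{ov}(I')+c\ge(c-\alpha)|I'|$. Consequently

$$\operatorname{ov}(I')\ge\frac{(c-\alpha)|I'|}{1+c/L}\ge\Big(c-\alpha-\frac\gamma2\Big)|I'|.$$

Overlap is superadditive, so the last bound also holds for $I$.

For $k\le D$ independent uniform points, a union bound over the set of repeated entries gives $\Pr[\operatorname{ov}\ge s]\le2^{kp_0}(k/m)^s$. Let $\chi_k$ denote $\chi$ as a function of $k$ points. Then

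$$\sum_{k=0}^D\Big(\frac n{\kappa_0}\Big)^k\|\chi_k\|_2^2\le1+\sum_{k\ge1}\big(KD^{c+2}m^{-\gamma/2}\big)^k=1+o(1).\tag{17}$$

**Bounding the risk.** Let $\mathcal R$ be the worst-case risk of $T$; we may assume $\mathcal R\le1/4$. Averaging over permutations of the samples does not raise the risk. So we may take $T$ to be the average of a symmetric kernel $h$ over all $D$-subsets of the samples.

Fix a realization of $P^0$. Let $h_k$ be the function of $k$ points obtained by integrating the other $D-k$ arguments of $h$ against $P^0$. Grouping pairs of $D$-subsets by the size of their intersection,

$$\mathcal R\ge\mathbb E_{P^0}T^2=\sum_{k=0}^D\frac{\binom Dk\binom{n-D}{D-k}}{\binom nD}\,\mathbb E_{P^0}h_k^2\ \ge\ \Big(1-\frac{2D^2}n\Big)\sum_{k=0}^D\binom Dk^2\Big(\frac{\kappa_0}n\Big)^k\|h_k\|_2^2.\tag{18}$$

For every realization of $P^1$, we have $\mathbb E_{P^1}T\ge1-\sqrt{\mathcal R}$. Also $\mathbb EZ_1^D\ge1$ by Jensen's inequality. Using (16),

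$$1-\sqrt{\mathcal R}\ \le\ \mathbb E\big[Z_1^D\,\mathbb E_{P^1}T\big]=\langle h,M_1\rangle=\mathbb E\sum_{k=0}^D\binom DkZ_0^{D-k}\langle\chi_k,h_k\rangle.$$

By Cauchy–Schwarz together with (15), (17) and (18), the right side is at most $(1+o(1))\sqrt{\mathcal R}$. Hence $\mathcal R\ge1/4-o(1)$. □
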